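\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Gauss-Newton phase retrieval at the optimal sample size]{Quadratic convergence of the Gauss-Newton method for complex phase retrieval at the optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the minimal-norm Gauss-Newton method for recovering a vector in $\C^n$ from $m$ Gaussian intensity measurements, without sample splitting. The previous guarantee needs $m\gtrsim n\log^3n$, and its error recursion contains a linear term. We prove that $m\gtrsim n\log n$ suffices for the same algorithm to have relative error at most $2^{-2^k}$ after $k$ steps, for every $k$, and that this sample size is sharp. If the equations with the largest intensities are discarded once, at the start, then $m\gtrsim n$ suffices. In that case the quadratic rate begins after $O(\log\log n)$ steps, and accuracy $\epsilon$ is reached in $O(\log\log(1/\epsilon))$ steps, uniformly in the dimension. The proof rests on a leave-one-out expansion whose terms are bounded in Schatten norms.
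\end{abstract}
\keywords{Complex phase retrieval, Gauss-Newton method, quadratic convergence, optimal sample complexity, leave-one-out}
\maketitle

\section{Introduction}

\subsection{Problem setup}
Phase retrieval asks for an unknown vector $x\in\C^n\setminus\{0\}$, $n\ge2$, given the intensities
\[
y_j=|a_j^*x|^2,\qquad j=1,\dots,m.
\]
Throughout, the $a_j$ are independent standard complex Gaussian vectors. The data do not see a global phase, so the relative error of an estimate $z$ is
\[
d(z)=\min_{\phi\in\R}\|z-e^{\ii\phi}x\|/\|x\|.
\]
We study the minimal-norm Gauss-Newton method for the loss $\sum_j(|a_j^*z|^2-y_j)^2$. It starts from a spectral estimate $z_0$ and uses the same data at every step. Write $d_k=d(z_k)$.

Huang \cite[Theorem 3.1]{H} proved that, for a small fixed $\epsilon_0>0$ and $m\ge C\epsilon_0^{-4}n\log^3n$, with high probability the iterates stay incoherent with the $a_j$ and obey
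\begin{equation}\label{eq:old}
d_0\le0.01,\qquad d_{k+1}\le2d_k^2+\epsilon_0d_k .
\end{equation}
For given $m$ and $n$ this is a linear rate. That paper leaves open whether the rate is quadratic, and whether $O(n\log n)$ or even $O(n)$ samples suffice. The classical local theory does not settle this. The Lipschitz constant of the Jacobian has order $1+n/\sqrt m$, so for $m\asymp n$ that theory applies only within distance $O(n^{-1/2})$ of the signal. Our question is therefore: \emph{does the error decay doubly exponentially from the spectral estimate onward, and how many samples does this take?}

\subsection{Related work}
Wirtinger flow converges linearly from $O(n\log n)$ samples \cite{CLS}. Chen and Cand\`es \cite{CC} reached $O(n)$ samples by truncation, and the rule by which we discard large intensities is the one in their initialization. Liu, Wang and Wu \cite{LWW} showed, for real data, that the largest intensity destroys the local convexity of the loss when $m=o(n\log n)$. Our lower bound exploits the same measurement.

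Gao and Xu \cite{GX} proved quadratic convergence of Gauss-Newton for real signals, with fresh samples at each step. For fixed complex Gaussian data, \eqref{eq:old} is the best guarantee we know of. Huang and Wang \cite{HW} treat coded diffraction patterns with $O(\log^6n)$ masks, where a quadratic phase follows $O(\log n)$ linear steps. Like them, we separate the measurements on which the error is large. For Gaussian matrix sensing, where the restricted isometry property is available, Wu, Cai, Xu and Yang \cite{WCXY} obtain the rate $2^{-2^k}$ at a rank-optimal sample size. The prox-linear method of Duchi and Ruan \cite{DR} converges quadratically for phase retrieval from $O(n)$ samples. It is a different algorithm, which solves a nonsmooth convex program at each step in place of a linear least squares problem.

Leave-one-out sequences for nonconvex iterations were developed by Ma, Wang, Chi and Chen \cite{MWCC} and applied to Gauss-Newton in \cite{H}. Solving for the effect of a sample on its own residual is an idea from robust regression \cite{EK}. Bao, Han and Xu \cite{BHX} and Han \cite{Han} use related expansions for first-order iterations, and \cite{CCPV} develops state evolution beyond first-order updates.

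\subsection{Our Contributions}
For the algorithm of \cite{H}, unchanged, we lower the sample size to $O(n\log n)$ and replace \eqref{eq:old} by
\[
d_0\le q,\qquad d_{k+1}\le q^{2^k}d_k,
\]
for any fixed $q\in(0,1/2]$. The order $n\log n$ is sharp for this statement. After one trimming of the data, $O(n)$ samples give the same rate with a delay of $O(\log\log n)$ steps, and $d_k\le q^{(3/2)^k}$ with no delay.

The proof has two main ingredients. First, the Gauss-Newton step reduces the error on a whole ball of constant radius, with no incoherence assumption, because it roughly halves any error that is concentrated on a few measurements. Second, we follow the influence of each sample through products of derivatives of the Gauss-Newton map. When $m\asymp n$, our bounds on the operator norms of these derivatives grow with $n$. However, the products act on an independent Gaussian vector, so only normalized Schatten norms matter, and those are small.

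\subsection{Notations}
We regard $\C^n$ as a real Euclidean space with $\ip{u,v}=\Re(u^*v)$. Transposes $T^\top$, pseudoinverses $T^\dag$, ranks and singular values $\mathsf s_i(T)$ of real-linear maps refer to this structure. We put $(u\otimes u)v=\ip{u,v}u$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

For a vector $w$ indexed by a subset of $[m]=\{1,\dots,m\}$ and a real-linear map $T$ on $\C^n$, we use the \emph{normalized} norms
\[
\|w\|_p=\Big(\frac1m\sum_j|w_j|^p\Big)^{1/p},\qquad \|w\|_\infty=\max_j|w_j|,\qquad
\|T\|_{(p)}=\Big(\frac1{2n}\sum_i\mathsf s_i(T)^p\Big)^{1/p}.
\]
They are nondecreasing in $p$. H\"older's inequality for Schatten norms gives
\begin{equation}\label{eq:holder}
\|T_1\cdots T_k\|_{(2)}\le\prod_i\|T_i\|_{(p_i)}\qquad\text{if}\quad\sum_i1/p_i\le1/2 .
\end{equation}
Moduli, products and inequalities of vectors are entrywise. The matrix $A_S$ has rows $a_j^*$, $j\in S$. We write
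\[
\gamma=n/m,\qquad L=\log n,\qquad b_j=a_j^*x,
\]
and $x_z$ denotes a point of $\{e^{\ii\phi}x\}$ nearest to $z$. The letters $C,c$ denote positive absolute constants that may change from line to line. By scaling, all lemmas and proofs take $\|x\|=1$.

\subsection{Organization}
Section 2 describes the algorithm and Section 3 states the results. Section 4 derives the main theorem from a series of lemmas, and Section 5 lists what remains open. Appendix A proves the lemmas, using the random matrix estimates of Appendix B.

\section{The Gauss-Newton Method}

For $S\subset[m]$, the residual and its Jacobian are
\[
F_S(z)=\big(|a_j^*z|^2-y_j\big)_{j\in S},\qquad D_S(z)u=\big(2\Re(\overline{a_j^*z}\,a_j^*u)\big)_{j\in S},
\]
where $\R^S$ carries the norm $\|\cdot\|_2$. Since $D_S(z)(\ii z)=0$, the linearized least squares problem has many solutions. The one of least norm defines the map
\[
G_S(z)=z-D_S(z)^\dag F_S(z).
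\]

\medskip
\noindent\textbf{Algorithm 1} (minimal-norm Gauss-Newton with trimming level $\tau\in(0,\infty]$).
\begin{enumerate}
\item Set $\bar y=\frac1m\sum_{j=1}^my_j$ and $J=\{j:y_j\le\tau\bar y\}$.
\item Let $\lambda$ and $\varphi$ be the top eigenvalue and a corresponding unit eigenvector of $Y_J=\frac1m\sum_{j\in J}y_ja_ja_j^*$. Set $z_0=\sqrt{\lambda/2}\,\varphi$.
\item For $k\ge0$, set $z_{k+1}=G_J(z_k)$.
\end{enumerate}
\medskip

For $\tau=\infty$ this is Algorithm 1 of \cite{H}. We write $A=A_J$. To remove the null direction of the Jacobian, put
\[
H_S(z)=D_S(z)^\top D_S(z)+2\,\ii z\otimes\ii z .
\]
Call an index set $I$ \emph{admissible} if $I=J$, or if $m\le n^2$ and $I=J\setminus\{l\}$ for some $l$. Lemma \ref{le:event} defines an event $\cE_0(\sigma)$ of high probability, on which the following holds.

\begin{lemma}\label{le:H}
Let $\delta>0$ be sufficiently small and $\sigma\le\delta^2$. On $\cE_0(\sigma)$, every admissible $I$ and every $z$ with $d(z)\le\delta$ satisfy
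\[
H_I(z)\succeq\Id,\qquad \|H_I(z)^{-1}-\tfrac12\Id\|_{(2)}\le C\delta .
\]
\end{lemma}
\begin{proof}See Section \ref{sec:H}.\end{proof}

In particular, $\ker D_I(z)=\R\,\ii z$ and $\|D_I(z)^\dag\|\le1$. The step $u=G_I(z)-z$ satisfies the normal equations and is orthogonal to $\ii z$. Hence $\Psi_I(z,u)=0$, where
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_I(z,u)&=\frac1m\sum_{j\in I}\psi_j(a_j^*z,a_j^*u)\,a_j+2\ip{\ii z,u}\,\ii z,\\
\psi_j(s,t)&=2s\big(|s|^2-y_j+2\Re(\bar st)\big).
\end{aligned}
\end{equation}
Note that $\Psi_I(z,u)=D_I(z)^\top F_I(z)+H_I(z)u$.

\section{Main results}

\begin{theorem}\label{th:main}
There are absolute constants $\delta,C_*>0$ and, for each $q\in(0,1/2]$, constants $c_0,C_0>0$ depending only on $q$, with the following property. Fix $x\ne0$ and run Algorithm 1 with
\[
C_0\le\tau\le c_0m/n .
\]
Then, with probability at least $1-C_0m^{-10}-C_0e^{-c_0n}$, the following hold.
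\begin{enumerate}
\item[(i)] Every $z$ with $d(z)\le\delta$ satisfies
\[
d(G_J(z))\le\min\big\{0.51\,d(z),\ C_*(1+n/\sqrt m)\,d(z)^2\big\}.
\]
\item[(ii)] For all $k\ge0$, we have $d_k\le q^{(3/2)^k}$.
\item[(iii)] Let $k_0=\lceil2\log\max\{1,(n\log n)/m\}\rceil$. For all $k\ge0$,
\[
d_{k_0+k}\le q^{2^k}\qquad\text{and}\qquad d_{k_0+k+1}\le q^{2^k}d_{k_0+k}.
\]
\end{enumerate}
\end{theorem}

A valid $\tau$ exists as soon as $m\ge(C_0/c_0)n$. With one more logarithm, no trimming is needed.

\begin{corollary}\label{co:main}
For each $q\in(0,1/2]$ there are $c_0',C_0'>0$ such that, if $m\ge C_0'n\log n$ and $\tau=\infty$, then with probability at least $1-C_0'm^{-10}-C_0'e^{-c_0'n}$ statement {\rm(i)} holds and
\[
d_k\le q^{2^k},\qquad d_{k+1}\le q^{2^k}d_k\qquad\text{for all }k\ge0 .
\]
\end{corollary}

Below this sample size, both the initialization and statement (i) fail without trimming.

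\begin{proposition}\label{pr:sharp}
There are absolute constants $c',C'>0$ such that, if $C'n\le m\le c'n\log n$ and $\tau=\infty$, the following hold with probability tending to one as $n\to\infty$. The initial error satisfies $d_0\ge1$, and $G_{[m]}$ has a fixed point $z$ with $0<d(z)\le C'\sqrt{(\log n)/n}$.
\end{proposition}
\begin{proof}See Section \ref{sec:sharp}.\end{proof}

\begin{remark}
A count of real unknowns shows that the order $m\asymp n$ is optimal. At this sample size, Theorem \ref{th:main} gives relative error $\epsilon\le1/2$ after at most
\[
\min\big\{\log_{3/2}\log(1/\epsilon),\ \log_2\log(1/\epsilon)+2\log\log n\big\}+O(1)
\]
linear least squares solves.
\end{remark}

\begin{remark}
Taking $q\le\min\{\epsilon_0,0.01\}$ in Corollary \ref{co:main} gives \eqref{eq:old} for every fixed $\epsilon_0$, with a factor $\log^2n$ fewer samples. The contraction factor is now squared at every step.
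\end{remark}

\section{Convergence analysis}

We choose the constants in the following order. The radius $\delta$ is a small absolute constant. Next, $\theta\le\delta$ is small in terms of $q$, and $\sigma=\theta^2$. Lemma \ref{le:event} then gives $c_0$, $C_0$ and the event $\cE_0=\cE_0(\sigma)$. Finally, we assume that $n$ is large in terms of $q$ and $\theta$. This is allowed because, after enlarging $C_0$, the theorem is vacuous for smaller $n$.

Since $x_z=(x^*z/|x^*z|)\,x$, we have
\begin{equation}\label{eq:phase}
\|x_z-x_{z'}\|\le3\|z-z'\|\qquad\text{if }d(z),d(z')\le\delta .
\end{equation}

\subsection{Error Contraction}

\begin{lemma}\label{le:contr}
On $\cE_0$, let $I$ be admissible and $d(z)\le\delta$. Put $h=z-x_z$. Then
\[
\|G_I(z)-x_z\|\le\min\{0.51\|h\|,\ \|A_Ih\|_4^2\}.
\]
The spectral estimate computed from $Y_I$ has error at most $C\sigma$.
\end{lemma}
\begin{proof}See Section \ref{sec:contr}.\end{proof}

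Together with \eqref{eq:l4crude}, this proves part (i) of the theorem and gives
\begin{equation}\label{eq:lin}
d_k\le C\theta^2\,0.51^k\le\delta .
\end{equation}
If $m>n^2$, then $k_0=0$ and $d_{k+1}\le2C_*d_k^2$. Thus $2C_*d_k\le(C\theta^2)^{2^k}$, and (ii) and (iii) follow. \emph{From now on we assume $m\le n^2$.} On $\cE_0$ we then have $|\|a_j\|^2-n|\le\sigma n$ for all $j$, and $\|A\|\le C\sqrt m$.

\subsection{Leave-One-Out Sequences}
We follow the iteration entry by entry for $K$ steps, where
\[
K=\lceil4\log L\rceil,\qquad\text{and we put}\qquad Q=L^{4K}.
\]
The symbol $n^{o(1)}$ stands for a quantity bounded by $Q^{CK}=\exp(O(\log^3L))$. Let $x_k=x_{z_k}$ and
\begin{gather*}
h_k=z_k-x_k,\qquad v_k=z_{k+1}-x_k,\qquad u_k=z_{k+1}-z_k,\\
s_k=Az_k,\qquad e_k=Ah_k,\qquad f_k=Av_k,\qquad w_k=(|b|+|e_k|)(|e_k|+|f_k|).
\end{gather*}
At step $k$, the coefficients $\psi_j$ in \eqref{eq:Psi} form the vector
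\begin{equation}\label{eq:xi}
\xi_k=2s_kr_k,\qquad\text{where}\quad r_k=2\Re(\bar s_kf_k)-|e_k|^2 .
\end{equation}
We also put $\xi_{-1}=-ys_0$.

Write $a_j=\bar b_jx+a_j^\perp$. Given $b=(b_j)_{j\le m}$, the set $J$ is fixed, and the $a_j^\perp$ are independent standard Gaussian vectors in $\{v:x^*v=0\}$. For $l\in J$, run steps (2) and (3) of Algorithm 1 with $I=J\setminus\{l\}$ in place of $J$. We mark the resulting objects with a prime and suppress $l$. Define
\begin{gather*}
B_{-1}=(\lambda'\Id-Y_I)^\dag,\qquad B_k=H_I(z_k')^\dag,\qquad M_k=\Id-B_k\,\partial_z\Psi_I(z_k',u_k')\qquad(k\ge0),\\
T_{k,t}=M_{k-1}\cdots M_{t+1}B_t\qquad(-1\le t<k).
\end{gather*}
Given $b$, all of these are independent of $a_l^\perp$. With $v_{-1}'=h_0'$ and $0/0=0$, put
\[
\omega_{k,l}=1+|b_l|+\frac{|(a_l^\perp)^*v_k'|}{\|v_k'\|},\qquad \omega_l=\max_{-1\le k\le K}\frac{\omega_{k,l}}{k+2},\qquad\omega=(\omega_l)_{l\in J}.
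\]
Then $|a_l^*v_k'|\le\omega_{k,l}\|v_k'\|$ and $\omega_l\ge1+|b_l|$.

Let $\cE$ be the part of $\cE_0$ on which
\begin{equation}\label{eq:omega}
\frac1m\sum_{j=1}^me^{|b_j|^2/100}\le2,\qquad\max_{k\le K,\,l\in J}\omega_{k,l}\le C\sqrt L,
\end{equation}
and on which
\begin{equation}\label{eq:gauss}
\|T(\zeta a_l)\|\le C\big(\sqrt n\|T\|_{(2)}+L\|T\|\big)|\zeta|,\qquad
\max_{j\ne l}|a_j^*T(\zeta a_l)|\le CL\sqrt n\,\|T\|\,|\zeta|
\end{equation}
for all $l\in J$, all $\zeta\in\C$, and all $T$ of the form $T_{k,t}$ or $B_k-\frac12\Id$ with $k\le K+1$. Markov's inequality for the twentieth central moment handles the first condition. Gaussian tails, Lemma \ref{le:gauss} and a union bound handle the others. Thus $\PP(\cE^c)\le Cm^{-10}$.

We now define a vector $E_k$ that dominates the entrywise error and records the past influence of each sample. Let $p_k=2(k+2)^2$, so that $\sum_{k\ge0}1/p_k<1/2$, and put
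\begin{gather*}
\mu_k=\min\big\{\|w_k\|_{p_k},\ \gamma\|w_k\|_\infty+\|w_k\|_2\big\},\\
\beta_0=\gamma|\xi_{-1}|,\qquad\beta_{k+1}=C_1\mu_k\beta_k+\gamma|\xi_k|,\\
E_0=|e_0|+\beta_0/100,\qquad E_{k+1}=|f_k|+3\|v_k\|\,|b|+\beta_{k+1}/100 .
\end{gather*}
The absolute constant $C_1$ is fixed in Section \ref{sec:rec}. Clearly $|f_k|\le E_{k+1}$. By \eqref{eq:phase} we have $\|x_{k+1}-x_k\|\le3\|v_k\|$, so also $|e_k|\le E_k$. The next lemma is the core of the paper.

\begin{lemma}\label{le:rec}
On $\cE$ we have $E_0\le C\theta^2\omega$. Suppose in addition that $k\le K$ and $\|E_t\|_\infty\le L$ for all $t\le k$. Then $\|f_k\|_\infty\le Q$, and for every $l\in J$,
\begin{equation}\label{eq:rec}
E_{k+1,l}\le\min\{0.53E_{k,l},\ \sqrt\gamma E_{k,l}^2\}+C\mu_kE_{k,l}+C\omega_{k,l}\|v_k\|+n^{-1/3}.
\end{equation}
\end{lemma}
\begin{proof}See Section \ref{sec:rec}.\end{proof}

\subsection{Establishing Moment Bounds by Induction}
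The entries in \eqref{eq:rec} interact only through $\mu_k$ and $\|v_k\|$. Both are controlled by
\[
X_k=\|e_k\|_{2p_k}+\|f_k\|_{2p_k}.
\]
Put $\rho=1.53$ and $\eta_k=\max\{\theta e^{-\rho^k},n^{-1/6}\}$, so that $\eta_k^2\le\eta_{k+1}$. The induction hypothesis is the event
\[
\cH_k=\cE\cap\{X_t\le\eta_t\text{ for all }0\le t<k\}.
\]
We compare \eqref{eq:rec} with a deterministic recursion. Let $C_2$ be a large absolute constant and $\alpha_k=C_2(k+2)\eta_k$. For $\nu\ge1$, define $\Phi_k=\Phi_k(\nu)$ by
\[
\Phi_0=C_2\theta^2\nu,\qquad\Phi_{k+1}=\min\{0.53\Phi_k,\Phi_k^2\}+\alpha_k\Phi_k+\alpha_k^2\nu .
\]

\begin{lemma}\label{le:scalar}
For $k\le K+1$ we have $\Phi_k(\nu)\le C\theta^2\nu\,0.55^k$. If $k\le K$ and $\nu\le\Omega_k:=0.55^{-\lfloor3k/8\rfloor}$, then $\Phi_k(\nu)+\Phi_{k+1}(\nu)\le4\sqrt\theta\,\eta_k$.
\end{lemma}
\begin{proof}See Section \ref{sec:scalar}.\end{proof}

The $\omega_l$ are dependent, and we will bound their empirical tail only with constant probability. The following lemma lets us upgrade the conclusion to high probability.

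\begin{lemma}\label{le:lip}
Let $k\le K$. Let $A$ and $\tilde A$ come from two outcomes in $\cE$ with the same $b$, both satisfying $\|E_t\|_\infty\le L$ for $t\le k$. Then
\[
|X_k-\tilde X_k|\le m^{-1/(2p_k)}Q^{CK}\|A-\tilde A\| .
\]
\end{lemma}
\begin{proof}See Section \ref{sec:lip}.\end{proof}

\begin{lemma}\label{le:ind}
We have $\PP(\cH_{K+1})\ge1-Cm^{-10}$. On this event, $E_k\le\Phi_k(\omega)$ for all $k\le K+1$.
\end{lemma}
\begin{proof}
On $\cE$ we have $\|b\|_p\le C\sqrt p$ by \eqref{eq:omega}. If $\|e_t\|_{2p_t}\le\eta_t$, then H\"older's inequality and Lemma \ref{le:contr} give $\mu_t\le C(t+2)X_t$ and $\|v_t\|\le\eta_t^2$. Suppose also that $E_i\le\Phi_i(\omega)$ for $i\le t$. Then $\|E_i\|_\infty\le L$ by Lemma \ref{le:scalar}, so Lemma \ref{le:rec} applies. Since $n^{-1/3}\le\eta_t^2$, for large $C_2$ it yields
\begin{equation}\label{eq:comp}
E_{t+1}\le\Phi_{t+1}(\omega)+C(t+2)(X_t-\eta_t)_+\Phi_t(\omega).
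\end{equation}
By induction on $t$, on $\cH_k$ we have $E_t\le\Phi_t(\omega)\le L$ for all $t\le k$.

Now let $k\le K$, and suppose that $\cH_k$ holds together with
\begin{equation}\label{eq:star}
\|\Phi_k(\omega)+\Phi_{k+1}(\omega)\|_{2p_k}\le C\sqrt\theta\,\eta_k .
\end{equation}
Then $\|e_k\|_{2p_k}\le\eta_k$, and \eqref{eq:comp} gives $X_k\le C\sqrt\theta\eta_k+C(k+2)\eta_kX_k$. The last coefficient is at most $1/2$, so $X_k\le\eta_k/2$.

If $\Omega_k$ exceeds the bound $C\sqrt L$ in \eqref{eq:omega}, then \eqref{eq:star} holds on $\cE$ by Lemma \ref{le:scalar}. In this case $\cH_{k+1}=\cH_k$. Otherwise, since $\Omega_k^2\ge c\,1.56^k$, we have $\rho^k\le CL^{0.96}$, and therefore
\begin{equation}\label{eq:floor}
\eta_k\ge\exp(-L^{0.97}).
\end{equation}

To treat this second case, fix $b$ with $\PP(\cE\mid b)\ge0.9$. The other values of $b$ have total probability at most $10\,\PP(\cE^c)$. Gaussian tails and a union bound over $k$ give $\mathbb E(e^{c\omega_l^2}\mid b)\le Ce^{|b_l|^2/100}$. By Markov's inequality, the event
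\[
\cM=\Big\{\frac1m\sum_{l\in J}e^{c\omega_l^2}\le C\Big\}
\]
has conditional probability at least $0.9$. On $\cM$, the Cauchy-Schwarz inequality gives
\[
\|\omega\mathbf 1_{\{\omega>\Omega_k\}}\|_{2p_k}\le C(k+2)\exp(-c\,\Omega_k^2/p_k)\le Ce^{-\rho^k}.
\]
With both parts of Lemma \ref{le:scalar}, this proves \eqref{eq:star}. So $X_k\le\eta_k/2$ on $\cH_k\cap\cM$.

Assume inductively that $\PP(\cH_k\mid b)\ge0.8$. Then $\cH_k\cap\cM$ has conditional probability at least $1/2$. By Gaussian isoperimetry, outside an event of conditional probability $e^{-cL^2}$, the array $(a_j^\perp)_j$ lies within Euclidean distance $L$ of a point of this set. If the outcome is also in $\cH_k$, then Lemma \ref{le:lip} and \eqref{eq:floor} give
\[
X_k\le\eta_k/2+m^{-1/(2p_k)}Q^{CK}L\le\eta_k/2+\exp(-L^{0.98})\le\eta_k .
\]
Hence $\PP(\cH_k\setminus\cH_{k+1}\mid b)\le e^{-cL^2}$. Summing over $k\le K$ maintains the inductive assumption and proves the lemma.
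\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
It remains to prove (ii) and (iii) on $\cH_{K+1}$. Put
\[
U_k=d_k+\sqrt\gamma\|E_k\|_\infty,\qquad\kappa_k=d_{k+1}/d_k\quad(0/0=0).
\]
By Lemmas \ref{le:contr} and \ref{le:weights}, there is an absolute constant $C_3\ge1$ such that
\begin{equation}\label{eq:kappa}
\|v_k\|\le\|e_k\|_4^2\le C_3d_kU_k,\qquad\kappa_k\le C_3\min\{U_k,\sqrt n\,d_k\}.
\end{equation}

\emph{Entering the classical regime.} Suppose that, for some $k_1$,
\begin{equation}\label{eq:enter}
C_3U_k\le n^{-1/7}\qquad\text{for }k_1\le k\le k_1+3 .
\end{equation}
Then $d_{k_1+4}\le n^{-5/7}$. The numbers $V_k=C_3\sqrt n\,d_k$ therefore satisfy $V_{k_1+4}\le n^{-1/7}$, and $V_{k+1}\le V_k^2$ for all $k$. It follows that
\begin{equation}\label{eq:tail}
\max\{d_{k_1+i},\kappa_{k_1+i}\}\le n^{-2^i/112}\qquad\text{for all }i\ge0 .
\end{equation}

\emph{Proof of} (ii). We have $d_0\le\eta_0$, and $d_{k+1}\le\|v_k\|\le\eta_k^2\le\eta_{k+1}$ for $k\le K$. Let $k_1$ be the first $k$ with $\theta e^{-\rho^k}\le n^{-1/6}$. Then $L/7\le\rho^{k_1}\le L$ and $k_1+3\le K$. For $k<k_1$,
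\[
d_k\le\theta e^{-\rho^k}\le q^{(3/2)^k},
\]
provided $\theta$ is small in terms of $q$.

For $k_1\le k\le K$ we have $\Omega_k^2\ge cL^{1.04}\ge\|\omega\|_\infty^2$. Lemmas \ref{le:scalar} and \ref{le:ind} then give $\|E_k\|_\infty\le\eta_k=n^{-1/6}$, so \eqref{eq:enter} holds. By \eqref{eq:tail}, $d_k\le\exp(-\rho^k/112)$ for all $k\ge k_1$. This is at most $q^{(3/2)^k}$, because $k_1$ is large when $n$ is.

\emph{Proof of} (iii). Let $\Lambda=\max\{1,\sqrt{\gamma L}\}$, so that $0.55^{k_0}\le\Lambda^{-2}$. By \eqref{eq:lin} and Lemmas \ref{le:scalar} and \ref{le:ind}, we have $U_k\le C\theta^2\Lambda\,0.55^k$. Hence $\Lambda U_k\le C\theta^2$ for $k_0\le k\le K+1$.

Let $k_0\le k\le K$. By \eqref{eq:l4}, $\|e_k\|_4+\|f_k\|_4\le C(U_k+U_{k+1})$. Since $\|b\|_4\le C$ and $\sqrt\gamma\|b\|_\infty\le1$, this gives
\[
\mu_k\le\gamma\|w_k\|_\infty+\|w_k\|_2\le C(U_k+U_{k+1}).
\]
Multiply \eqref{eq:rec} by $\sqrt\gamma$, and use \eqref{eq:omega} and \eqref{eq:kappa}. We obtain
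\[
U_{k+1}\le C\Lambda U_k^2+CU_kU_{k+1}+n^{-1/3}.
\]
The middle term can be absorbed on the left. For a large absolute constant $C_4\ge C_3$, the numbers $Z_k=C_4\Lambda U_k$ thus satisfy $Z_{k_0}\le\theta$ and $Z_{k+1}\le\max\{Z_k^2,n^{-1/7}\}$. Consequently
\[
C_3U_{k_0+i}\le\max\{\theta^{2^i},n^{-1/7}\}\qquad\text{whenever }k_0+i\le K .
\]
Let $i_1$ be the first $i$ with $\theta^{2^i}\le n^{-1/7}$, and now put $k_1=k_0+i_1$. Then $k_1+3\le2\log L+\log_2L+4\le K$, so \eqref{eq:enter} holds.

For $i<i_1$, both $d_{k_0+i}$ and $\kappa_{k_0+i}$ are at most $\theta^{2^i}$. For $i\ge i_1$, they are at most $\theta^{2^i/32}$, by \eqref{eq:tail} and $n^{-2/7}\le\theta^{2^{i_1}}$. Taking $\theta\le q^{32}$ proves (iii). \qed

\begin{proof}[Proof of Corollary \ref{co:main}]
With probability at least $1-m^{-10}-e^{-cm}$, we have $\bar y\ge1/2$ and $\max_jy_j\le11\log m$. If $C_0'$ is large, then $k_0=0$ and $\tau:=c_0m/n\ge\max\{C_0,22\log m\}$. At this level $J=[m]$, so the trimmed and untrimmed algorithms coincide. Apply Theorem \ref{th:main}.
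\end{proof}

\section{Discussions}
The quadratic rate proved here is dimension-free in the sense that $d_k\le q^{2^k}$ and $d_{k+1}/d_k\le q^{2^k}$. We do not prove the one-step inequality $d_{k+1}\le Cd_k^2$ with an absolute constant unless $m\gtrsim n^2$. When $m\asymp n$, we do not know whether the delay $k_0$ can be removed, or whether $3/2$ is the best exponent without delay. The constants, and the dimension beyond which the probability bound is informative, are large and have not been optimized.

Proposition \ref{pr:sharp} rules out the untrimmed spectral estimate and a uniform basin below $n\log n$. It does not rule out convergence of the untrimmed iteration from some other initial point. Noise, inexact linear solves and random initialization are not treated.

\appendix
\section{Proofs of Technical Results}

\subsection{Proof of Lemma \ref{le:H}}\label{sec:H}
By phase invariance we may assume $x_z=x$. Put $h=z-x$, $e=A_Ih$ and
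\[
S=\{j\in I:\sqrt\gamma|e_j|>C_5\delta\},\qquad S^c=I\setminus S,
\]
where $C_5\ge1$ is a large absolute constant. If $S$ contained a set $S'$ of size $k=\lceil\gamma n\rceil$, then Lemma \ref{le:event}(b) would give
\[
C_5^2\delta^2<\gamma\|A_{S'}h\|^2/k\le C\big(1+\gamma\log(e/\gamma^2)\big)\delta^2 .
\]
This is false for large $C_5$. Hence $|S|<\gamma n$, and Lemma \ref{le:event}(c) applies to $S$.

By Lemma \ref{le:weights},
\begin{equation}\label{eq:good}
\|e_{S^c}\|_4^2\le C\delta\|h\|,\qquad\|D_{S^c}(h)\|^2\le4\Big\|\frac1m\sum_{j\in S^c}|e_j|^2a_ja_j^*\Big\|\le C\delta^2 .
\end{equation}
The set $J\setminus S^c$ consists of $S$ and at most one more index. Thus
\[
\|D_{J\setminus S^c}(x)\|^2\le C\gamma\max_{j\in J}|b_j|^2\le C\sigma^2 .
\]
Since $D_{S^c}(z)=D_{S^c}(x)+D_{S^c}(h)$, Lemma \ref{le:event}(d) now gives
\begin{equation}\label{eq:Hgood}
\|H_{S^c}(z)-2\,\Id-6\,x\otimes x\|\le C\delta .
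\end{equation}
The difference $H_I(z)-H_{S^c}(z)$ is positive semidefinite and has rank at most $|S|$. Therefore $H_I(z)\succeq\Id$. Moreover,
\[
H_I(z)^{-1}-\tfrac12\Id=-\tfrac12H_I(z)^{-1}\big(H_I(z)-2\,\Id\big)
\]
has norm at most $1/2$, and at most $\gamma n+1$ of its singular values exceed $C\delta$. Since $\gamma\le\delta^2$ and $n$ is large, the second claim follows. \qed

\subsection{Proof of Lemma \ref{le:contr}}\label{sec:contr}
Keep the notation of Section \ref{sec:H}, and write $s=A_Iz$ and $D=D_I(z)$. We have $F_I(z)=Dh-|e|^2$ and $\ip{\ii z,h}=0$. Hence
\[
G_I(z)-x=D^\dag|e|^2,
\]
which has norm at most $\|e\|_4^2$. By \eqref{eq:good}, the entries in $S^c$ contribute at most $C\delta\|h\|$. It remains to bound $v=D^\dag(\mathbf 1_S|e|^2)$ when $S\ne\emptyset$.

For $j\in S$ we have $|b_j|\le\sigma/\sqrt\gamma\le\delta|e_j|$, so $|s_j|\ge(1-\delta)|e_j|$. Define
\[
\zeta=\big(|e_j|^2/(2\bar s_j)\big)_{j\in S},\qquad v^\circ=A_S^*(A_SA_S^*)^{-1}\zeta .
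\]
Then $(Dv^\circ)_j=|e_j|^2$ for $j\in S$. Lemma \ref{le:event}(c) gives
\[
\|v^\circ\|\le(\tfrac12+C\delta)\|h\|,\qquad|x^*v^\circ|\le\frac{\|A_Sx\|\,\|\zeta\|}{(1-\sigma)n}\le C\delta\|h\|^2 .
\]
Since $v$ is a least squares solution,
\[
\|D_{S^c}(z)v\|_2\le\|Dv-\mathbf 1_S|e|^2\|_2\le\|Dv^\circ-\mathbf 1_S|e|^2\|_2=\|D_{S^c}(z)v^\circ\|_2 .
\]
Using $\ip{\ii z,v}=0$ and \eqref{eq:Hgood}, we deduce
\[
(2-C\delta)\|v\|^2\le(2+C\delta)\|v^\circ\|^2+6|x^*v^\circ|^2 .
\]
Altogether, $\|G_I(z)-x\|\le(\frac12+C\delta)\|h\|\le0.51\|h\|$.

Finally, $\|Y_I-Y_J\|\le2\sigma^2$, so $\|Y_I-\Id-xx^*\|\le2\sigma$. The claim about the spectral estimate follows from Weyl's inequality and the Davis-Kahan theorem. \qed

\subsection{Proof of Lemma \ref{le:rec}}\label{sec:rec}
Fix $l\in J$ and let $I=J\setminus\{l\}$. By Lemma \ref{le:contr}, all $z_t$ and $z_t'$ have error at most $C\sigma\le\delta$. Thus $\|B_t\|\le1$ for $t\ge0$, and the spectral gap of $Y_I$ gives $\|B_{-1}\|\le2$. The conclusions do not depend on the phase of $z_0$, so we choose it to make $\chi:=\varphi'^*\varphi$ positive. Then $\chi\ge1/2$.

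Put $\Delta_t=z_t-z_t'$ and $\|v\|_*=\|v\|+\|A_Iv\|_\infty$. Define the remainder $\Gamma_t$ by
\begin{equation}\label{eq:exp}
\Delta_t=-\frac1m\sum_{i=-1}^{t-1}T_{t,i}(\xi_{i,l}a_l)+\Gamma_t .
\end{equation}

\medskip\noindent
\emph{Step 1: the initialization.} The eigenvalue equation reads $(\lambda\Id-Y_I)\varphi=m^{-1}y_l(a_l^*\varphi)a_l$. Projecting it onto $\varphi'$ and with $P=\Id-\varphi'\varphi'^*$ gives
\[
(\lambda-\lambda')\chi=\frac{y_l}m\,\overline{a_l^*\varphi'}\,a_l^*\varphi,\qquad
\varphi-\chi\varphi'=\frac{y_l\,a_l^*\varphi}m(\lambda\Id-Y_I)^{-1}Pa_l .
\]
The inverse is taken on the range of $P$, where it has norm at most $2$. The second identity gives $|a_l^*\varphi-\chi a_l^*\varphi'|\le4\sigma^2|a_l^*\varphi|$. Hence $|a_l^*\varphi|\le2|a_l^*\varphi'|\le C\omega_l$. It follows that
\[
|\lambda-\lambda'|\le CL^2/n,\qquad1-\chi\le\|\varphi-\chi\varphi'\|^2\le CL^3/n .
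\]
Replacing $\lambda$ by $\lambda'$ and $\chi$ by $1$, we obtain \eqref{eq:exp} for $t=0$ with $\|\Gamma_0\|\le CL^4/n\le Q/n$.

We also have $\beta_{0,l}=\gamma y_l|s_{0,l}|\le C\sigma^2\omega_l$ and
\[
|e_{0,l}|\le|a_l^*h_0'|+|a_l^*\Delta_0|+3|b_l|\|\Delta_0\|\le C\sigma\omega_l+4\beta_{0,l}+n^{-1/3}.
\]
This proves $E_0\le C\theta^2\omega$.

\medskip\noindent
\emph{Step 2: the remainder.} We show by induction on $t\le k$ that
\begin{equation}\label{eq:indrem}
\|\Gamma_t\|\le Q^{2t+1}/n,\qquad\|M_i\|\le L^3\quad(0\le i<t).
\end{equation}
Assume this for some $t\le k$. For $i<t$, the hypothesis of the lemma gives $|\xi_{i,l}|\le CL^3$, and $\|T_{t,i}\|\le2L^{3K}$. By \eqref{eq:gauss}, the sum in \eqref{eq:exp} satisfies $\|\Delta_t-\Gamma_t\|_*\le Q/\sqrt n$. Hence
\begin{equation}\label{eq:Delta}
\|\Delta_t\|\le2Q/\sqrt n,\qquad\|\Delta_t\|_*\le3Q^{2t+1}/\sqrt n .
\end{equation}
In particular, by \eqref{eq:phase}, the entries of $s_t,s_t',e_t,e_t'$ are at most $CL$ in modulus.

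We have no bound on $f_t'$ yet, nor on $f_t$ when $t=k$. So we carry the factor
\[
\phi=\max\{1,\ \|f_t\|_\infty/L,\ \|f_t'\|_\infty/L\}.
\]
Let $N=\partial_z\Psi_I(z_t',u_t')$. Each $\psi_j$ is a cubic polynomial and $\|A\|\le C\sqrt m$. Therefore
\begin{gather*}
|\xi_{t,l}|\le CL^3\phi,\qquad\|N\|+\|M_t\|\le CL^2\phi,\qquad\|H_I(z_t)-H_I(z_t')\|\le CL\|\Delta_t\|_*,\\
\|\Psi_I(z_t,u_t')-\Psi_I(z_t',u_t')-N\Delta_t\|\le CL\phi\|\Delta_t\|_*\|\Delta_t\| .
\end{gather*}
The two steps satisfy $\Psi_I(z_t,u_t)=-\xi_{t,l}a_l/m$ and $\Psi_I(z_t',u_t')=0$. Subtracting,
\[
H_I(z_t)(u_t-u_t')=-\xi_{t,l}a_l/m-\big(\Psi_I(z_t,u_t')-\Psi_I(z_t',u_t')\big).
\]
Since $H_I(z_t)\succeq\Id$, this first gives $\|u_t-u_t'\|\le CL^2\phi Q/\sqrt n$. Now replace $H_I(z_t)$ by $H_I(z_t')$, replace the last bracket by $N\Delta_t$, and apply $B_t$. As $\Delta_{t+1}=\Delta_t+u_t-u_t'$, we get
\[
\big\|\Delta_{t+1}-M_t\Delta_t+B_t(\xi_{t,l}a_l)/m\big\|\le CL^3\phi\,Q^{2t+2}/n .
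\]
The vector on the left is $\Gamma_{t+1}-M_t\Gamma_t$. So $\|\Gamma_{t+1}\|\le\phi Q^{2t+3}/(2n)$.

Each term of \eqref{eq:exp} at time $t+1$ carries at most one factor $\phi$. Thus $\|\Delta_{t+1}\|_*\le\phi n^{-1/2+o(1)}$, and by \eqref{eq:phase},
\begin{equation}\label{eq:close}
\|v_t-v_t'\|+\max_{j\in I}\big(|e_{t,j}-e_{t,j}'|+|f_{t,j}-f_{t,j}'|\big)\le\phi\,n^{-1/2+o(1)} .
\end{equation}
This implies
\begin{equation}\label{eq:phi}
\phi\le2\max\{1,\|f_t\|_\infty/L\}.
\end{equation}
If $t<k$, then $\phi\le2$, and \eqref{eq:indrem} follows for $t+1$. This completes the induction. All the estimates above also hold at $t=k$, and from now on $\phi$ refers to that step.

\medskip\noindent
\emph{Step 3: the $l$-th entry.} Let $s,e,f,r,\xi$ be the $l$-th entries of $s_k,e_k,f_k,r_k,\xi_k$. Define a real-linear map on $\C$ by $R\zeta=a_l^*B_k(\zeta a_l)/m$. By \eqref{eq:gauss} and Lemma \ref{le:H}, for small $\delta$,
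\[
\|R-\tfrac\gamma2\Id\|\le C\delta\gamma\le0.005\gamma .
\]
We have $f=a_l^*v_k'+a_l^*\Delta_{k+1}+a_l^*(x_k'-x_k)$. Insert \eqref{eq:exp} and separate its last term. This gives $f=g-R\xi$, where by \eqref{eq:gauss}
\begin{equation}\label{eq:g}
|g|\le\omega_{k,l}\|v_k\|+C\sum_{t=-1}^{k-1}\gamma|\xi_{t,l}|\,\|T_{k+1,t}\|_{(2)}+\phi\,n^{-1/2+o(1)} .
\end{equation}
Substituting $f=g-2rRs$ into \eqref{eq:xi} and solving for the real number $r$, we find
\[
r=\frac{2\Re(\bar sg)-|e|^2}{1+4\ip{s,Rs}},\qquad\text{so}\qquad
\gamma|\xi|\le\frac{4\gamma|s|^2|g|+2\gamma|s||e|^2}{0.99\,(1+2\gamma|s|^2)} .
\]
Now use $2\gamma|s|/(1+2\gamma|s|^2)\le\sqrt{\gamma/2}$, together with $|e|\le|s|+|b_l|$ and $\sqrt\gamma|b_l|\le\sigma$. We obtain
\begin{equation}\label{eq:self}
\gamma|\xi|\le3|g|+\min\{1.02|e|,\sqrt\gamma|e|^2\},\qquad|f|\le|g|+0.505\,\gamma|\xi| .
\end{equation}

\medskip\noindent
\emph{Step 4: Schatten norms.} Let $0\le t\le k$. Differentiating \eqref{eq:Psi} and using $\ip{\ii z_t',u_t'}=0$ gives $M_t=-B_t(W_t+P_t)$, where
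\begin{align*}
W_tv&=\frac2m\sum_{j\in I}\Big(r_{t,j}'\,a_j^*v+2s_{t,j}'\Re\big(\overline{(f_{t,j}'-e_{t,j}')}\,a_j^*v\big)\Big)a_j,\\
P_tv&=2\big(\ip{\ii v,u_t'}-\ip{\ii z_t',v}\big)\,\ii z_t' .
\end{align*}
The map $P_t$ has rank at most one and norm at most $C$. The $j$-th summand of $W_t$ has rank at most two, and it contributes at most $8w_{t,j}'|a_j^*u||a_j^*v|/m$ to $|\ip{u,W_tv}|$.

Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the sorted entries of $w_t'$, padded with zeros. Remove the $i$ summands with the largest weights, and bound the rest by the Cauchy-Schwarz inequality and \eqref{eq:weights}. This shows
\[
\mathsf s_{2i+1}(W_t)\le C\big(\gamma w_{(i+1)}+\|w_t'\|_2\big)\qquad(0\le i<n).
\]
Since $\gamma(n^{-1}\sum_iw_{(i)}^p)^{1/p}=\gamma^{1-1/p}\|w_t'\|_p$, we conclude that for $p\ge2$
\begin{equation}\label{eq:schatten}
\|W_t\|_{(p)}\le C_1\min\big\{\|w_t'\|_p,\ \gamma\|w_t'\|_\infty+\|w_t'\|_2\big\}.
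\end{equation}
This fixes the absolute constant $C_1$.

We first use \eqref{eq:schatten} to bound $\phi$. We have $\|w_k'\|_2\le CL(\|e_k'\|_2+\|f_k'\|_2)\le CL$, with no factor $\phi$. Hence
\[
\|T_{k+1,t}\|_{(2)}\le\|M_k\|_{(2)}\|T_{k,t}\|\le CL^{3K+1}\qquad(t<k).
\]
By \eqref{eq:phi}, \eqref{eq:g} and \eqref{eq:self}, $|f_{k,l}|\le Q/2+n^{-1/3}(1+\|f_k\|_\infty)$. This holds for every $l\in J$. Therefore $\|f_k\|_\infty\le Q$ and $\phi\le Q$.

\medskip\noindent
\emph{Step 5: conclusion.} By \eqref{eq:close}, the entries of $w_i'$ and $w_i$ on $I$ now differ by at most $n^{-1/2+o(1)}$ for $i\le k$. So \eqref{eq:schatten} gives $\|W_i\|_{(p_i)}\le C_1\mu_i+n^{-1/2+o(1)}$, where $\mu_i\le Q^2$.

By telescoping, $T_{k+1,t}$ differs from $(-B_kW_k)\cdots(-B_{t+1}W_{t+1})B_t$ by a map of rank at most $K+1$ and norm $n^{o(1)}$. Thus \eqref{eq:holder} yields
\[
\|T_{k+1,t}\|_{(2)}\le2\prod_{i=t+1}^k(C_1\mu_i)+n^{-1/2+o(1)} .
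\]
By definition, $\beta_{k,l}=\sum_{t=-1}^{k-1}\gamma|\xi_{t,l}|\prod_{i=t+1}^{k-1}(C_1\mu_i)$. Hence \eqref{eq:g} becomes
\[
|g|\le\omega_{k,l}\|v_k\|+C\mu_k\beta_{k,l}+n^{-1/2+o(1)} .
\]
On the other hand, \eqref{eq:self} and the definition of $E_{k+1}$ give
\[
E_{k+1,l}\le|g|+0.515\,\gamma|\xi|+3|b_l|\|v_k\|+C_1\mu_k\beta_{k,l}/100 .
\]
Insert the bounds on $\gamma|\xi|$ and $|g|$. Since $|e|\le E_{k,l}$, $\beta_{k,l}\le100E_{k,l}$ and $0.515\cdot1.02<0.53$, we obtain \eqref{eq:rec}. \qed

\subsection{Proof of Lemma \ref{le:scalar}}\label{sec:scalar}
For $t\le K$, small $\theta$ and large $n$, the definition of $\eta_t$ gives
\[
\alpha_t\le0.01,\qquad\alpha_t^2\le C\theta^22^{-t},\qquad2^t\alpha_t^2\le C\theta\eta_{t+1}.
\]
The last bound uses $\rho<2$. The first two give $\Phi_{t+1}\le0.54\Phi_t+C\theta^2\nu2^{-t}$, which proves the first claim.

For the second claim, let $j=\lfloor3k/8\rfloor$. Then $\Phi_j\le C\theta^2$, and $\nu\le2^t$ for $t\ge j$. For $j\le t\le K$ we therefore have
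\[
\Phi_{t+1}\le2\Phi_t^2+2\nu\alpha_t^2\le2\Phi_t^2+C\theta\eta_{t+1}.
\]
Since $\eta_t^2\le\eta_{t+1}$ and $\theta$ is small, induction gives
\[
\Phi_t\le\theta^{3/2}e^{-2^{t-j}}+\sqrt\theta\,\eta_t\qquad(j\le t\le K+1).
\]
For $t\in\{k,k+1\}$ we have $2^{t-j}\ge2^{5k/8}\ge\rho^k$. The right side is then at most $2\sqrt\theta\eta_k$. \qed

\subsection{Proof of Lemma \ref{le:lip}}\label{sec:lip}
Put $\nu=\|A-\tilde A\|/\sqrt m$. Since $y_j\le CL$ on $J$, we have $\|Y_J-\tilde Y_J\|\le CL\nu$. Both matrices have a spectral gap of at least $1/2$. After a choice of phase, this gives $\|z_0-\tilde z_0\|\le CL\nu$.

Let $t\le k$. By Lemma \ref{le:rec}, the entries of $Az_t$, $\tilde A\tilde z_t$ and $\tilde A\tilde u_t$ are at most $2Q$ in modulus. We have
\[
H_J(z_t)(\tilde u_t-u_t)=\Psi_J(z_t,\tilde u_t)-\tilde\Psi_J(\tilde z_t,\tilde u_t).
\]
The main term of $\Psi_J(z_t,\tilde u_t)$ is $m^{-1}A^*\psi(Az_t,A\tilde u_t)$. First replace $A\tilde u_t$ by $\tilde A\tilde u_t$. This costs $CQ^2\nu$, because $\psi_j$ is affine in its second argument. All arguments are now bounded by $2Q$. Replacing $Az_t$ by $\tilde A\tilde z_t$, and then $A^*$ by $\tilde A^*$, costs $CQ^3(\nu+\|z_t-\tilde z_t\|)$. The last term of \eqref{eq:Psi} changes by at most $C\|z_t-\tilde z_t\|$. Since $H_J(z_t)\succeq\Id$,
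\[
\|z_{t+1}-\tilde z_{t+1}\|\le CQ^3\big(\nu+\|z_t-\tilde z_t\|\big).
\]
Iterating and using \eqref{eq:phase}, we get $\|e_k-\tilde e_k\|_2+\|f_k-\tilde f_k\|_2\le Q^{CK}\nu$. The lemma follows from $\|w\|_p\le m^{1/2-1/p}\|w\|_2$ with $p=2p_k$. \qed

\subsection{Proof of Proposition \ref{pr:sharp}}\label{sec:sharp}
Let $l$ maximize $y_j$, so that $l$ depends only on $b$. With probability tending to one, $L/2\le y_l\le2L$ and $1/2\le\bar y\le2$, and Lemma \ref{le:event} holds with $\sigma=1/2$ and an absolute trimming level. Work on this event. The untrimmed spectral estimate satisfies
\[
\|z_0\|^2\ge y_l\|a_l\|^2/(2m)\ge1/(8c')\ge4
\]
for small $c'$. Hence $d_0\ge1$.

Let $I=[m]\setminus\{l\}$, $H=H_I(x)$ and $B=H^\dag$. The trimmed set of Lemma \ref{le:event} is contained in $I$, so $H\succeq\Id$. Also $\operatorname{tr}H\le Cn$ and $\|H\|\le CL$. By Lemma \ref{le:gauss}, we may assume \eqref{eq:gauss} for $T=B$ and $T=H^{1/2}$. The map $R\zeta=a_l^*B(\zeta a_l)/m$ then satisfies, by the Cauchy-Schwarz inequality,
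\[
\ip{\zeta,R\zeta}\ge\frac{\|\zeta a_l\|^4}{m\|H^{1/2}(\zeta a_l)\|^2}\ge c\gamma|\zeta|^2 .
\]

For $(s,v)\in\C\times\C^n$ with $|s|\le|b_l|/2$ and $\|v\|\le n^{-3/4}$, put
\[
\xi=R^{-1}(b_l-s+a_l^*v),\qquad h=v-B(\xi a_l)/m .
\]
Then $a_l^*(x+h)=s$, $|\xi|\le C|b_l|/\gamma$ and $\|h\|\le C\sqrt{L/n}$. Applying \eqref{eq:l4crude} to $v$ and \eqref{eq:gauss} to $h-v$ gives $\|A_Ih\|_4^2\le CL^3/n$ and $\|A_Ih\|_\infty\le1$. So the Taylor remainder
\[
\Gamma(h)=\Psi_I(x+h,0)-D_I(x)^\top D_I(x)h
\]
has norm at most $C\sqrt L\|A_Ih\|_4^2\le n^{-3/4}$.

Consider the continuous map
\[
(s,v)\mapsto\Big(\frac{\xi}{2(|s|^2-y_l)},\ -B\,\Gamma(h)\Big).
\]
Its first component has modulus at most $C/(\gamma|b_l|)$. This is at most $|b_l|/2$, because $\gamma y_l\ge1/(2c')$. The map thus sends its compact convex domain into itself, and Brouwer's theorem gives a fixed point.

At the fixed point, $\xi=\psi_l(s,0)$ and $Hh+\Gamma(h)+\xi a_l/m=0$. For $z=x+h$, this says
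\[
D_{[m]}(z)^\top F_{[m]}(z)=-2\ip{\ii x,h}\,\ii x .
\]
The left side is orthogonal to $\ii z$, while $\ip{\ii z,\ii x}\ne0$. So both sides vanish, and $G_{[m]}(z)=z$. Finally, $|a_l^*z|\le|b_l|/2$ shows that $d(z)>0$. \qed

\section{Auxiliary Lemmas}

We use the following standard facts; see \cite{BLM,V}.
\begin{itemize}
\item With probability at least $1-2e^{-t^2}$, a $k\times n$ standard complex Gaussian matrix has norm at most $\sqrt n+C(\sqrt k+t)$ and, if $k\le n$, least singular value at least $\sqrt n-C(\sqrt k+t)$.
\item (Bernstein) If $X\ge0$, $t\ge1$ and $\mathbb EX^k\le k!\,C^kt^{k-2}$ for all $k\ge2$, then the mean of $m$ independent copies of $X$ is within $s\le1$ of $\mathbb EX$ with probability at least $1-2e^{-cs^2m/t}$.
\item (Gaussian concentration and isoperimetry) A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-ct^2}$. The open $t$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-ct^2}$.
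\end{itemize}

\begin{lemma}\label{le:event}
For each $\sigma\in(0,1)$ there are $c_0,C_0>0$ such that the following holds. If $C_0\le\tau\le c_0m/n$, then $\gamma\le\sigma^2$, and there is an event $\cE_0(\sigma)$ of probability at least $1-Ce^{-c_0n}$ on which
\begin{enumerate}
\item[(a)] $\gamma|b_j|^2\le\sigma^2$ for all $j\in J$;
\item[(b)] $\|A_S\|^2\le C\big(n+|S|\log(em/|S|)\big)$ for all nonempty $S\subset[m]$;
\item[(c)] $\|A_SA_S^*-n\,\Id\|\le\sigma n$ whenever $1\le|S|\le\gamma n$;
\item[(d)] $\|Y_J-\Id-xx^*\|\le\sigma$ and $\|H_J(x)-2\,\Id-6\,x\otimes x\|\le\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\gamma\le c_0/C_0$. With probability at least $1-2e^{-cm}$, $\bar y\in[1/2,2]$. Then
\begin{equation}\label{eq:sandwich}
\{j:y_j\le\tau/2\}\subset J\subset\{j:y_j\le2\tau\},
\end{equation}
and (a) follows.

For (b) and (c), apply the singular value bounds to each set of size $k$, with $t^2=c\sigma^2n+2k\log(em/k)$. There are at most $(em/k)^k$ such sets, so the total failure probability is at most $Ce^{-c\sigma^2n}$. If $k\le\gamma n$, then $k\log(em/k)\le\gamma n\log(e/\gamma^2)$, which is at most $c\sigma^2n$ for small $\gamma$.

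For (d), fix a unit vector $v$. Let $X$ be either $|b_1|^2|a_1^*v|^2$ or $(2\Re(\bar b_1a_1^*v))^2$. The respective means are
\[
1+|x^*v|^2\qquad\text{and}\qquad2+6\ip{x,v}^2-2\ip{\ii x,v}^2 .
\]
For $t\in\{\tau/2,2\tau\}$, multiplying $X$ by $\mathbf 1_{\{y_1\le t\}}$ changes its mean by at most $Ce^{-t/2}$. The $k$-th moment of the truncated variable is at most
\[
4^kt^{k-2}\,\mathbb E|b_1|^4|a_1^*v|^{2k}\le k!\,C^kt^{k-2}.
\]
Since $X\ge0$, Bernstein's inequality and \eqref{eq:sandwich} show that the normalized sum over $J$ is within $\sigma/2$ of $\mathbb EX$, except with probability $4e^{-c\sigma^2n/c_0}$. For small $c_0$, a union bound over a $1/4$-net of the sphere with at most $9^{2n}$ points proves (d).
\end{proof}

\begin{lemma}\label{le:weights}
On $\cE_0(\sigma)$, for all $S\subset[m]$, $w\in[0,\infty)^S$ and $h\in\C^n$,
\begin{gather}
\Big\|\frac1m\sum_{j\in S}w_ja_ja_j^*\Big\|\le C\big(\gamma\|w\|_\infty+\|w\|_2\big),\label{eq:weights}\\
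\|A_Sh\|_4^2\le C\|h\|\big(\|h\|+\sqrt\gamma\|A_Sh\|_\infty\big),\label{eq:l4}\\
\|A_Sh\|_4^2\le C(1+n/\sqrt m)\|h\|^2.\label{eq:l4crude}
\end{gather}
\end{lemma}
\begin{proof}
Sort the weights in decreasing order and pad them with zeros. Sum by parts, using Lemma \ref{le:event}(b) and $k\log(em/k)\le\sum_{i\le k}\log(em/i)$. This gives
\begin{align*}
\Big\|\sum_jw_ja_ja_j^*\Big\|&\le C\sum_k(w_{(k)}-w_{(k+1)})\big(n+k\log(em/k)\big)\\
&\le Cnw_{(1)}+C\sum_kw_{(k)}\log(em/k).
\end{align*}
Since $\sum_{k\le m}\log^2(em/k)\le Cm$, the Cauchy-Schwarz inequality gives \eqref{eq:weights}.

Next take $w=|A_Sh|^2$ and evaluate the quadratic form at $h$. We get $\|w\|_2^2\le C\|h\|^2(\gamma\|w\|_\infty+\|w\|_2)$, which implies \eqref{eq:l4}. Finally, $\|a_j\|^2\le C(n+\log m)$ and $\gamma(n+\log m)\le C(1+n^2/m)$. This gives \eqref{eq:l4crude}.
\end{proof}

\begin{lemma}\label{le:gauss}
Condition on $b$, and suppose $|b_l|\le L$. Let the real-linear map $T$ and the vector $v$ be independent of $a_l^\perp$. With probability at least $1-Ce^{-cL^2}$, for all $\zeta\in\C$,
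\[
\|T(\zeta a_l)\|\le C\big(\sqrt n\|T\|_{(2)}+L\|T\|\big)|\zeta|,\qquad|v^*T(\zeta a_l)|\le CL\|v\|\|T\||\zeta| .
\]
\end{lemma}
\begin{proof}
By real linearity, it suffices to treat $\zeta\in\{1,\ii\}$. The component $\bar b_lx$ of $a_l$ contributes at most $L\|T\|$ and $L\|v\|\|T\|$, respectively. The function $\|T(\zeta a_l^\perp)\|$ is $\|T\|$-Lipschitz in $a_l^\perp$ and has mean at most $\sqrt n\|T\|_{(2)}$. The function $|v^*T(\zeta a_l^\perp)|$ is $\|v\|\|T\|$-Lipschitz and has mean at most $\|v\|\|T\|$. Gaussian concentration gives both bounds.
\end{proof}

\end{document}
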